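# Sharp Depth Bounds for Truncated Differentiation in Inverse Potential Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobian-free backpropagation of depth $r$ (JFB-$r$) estimates the gradient of an inverse mean-field game by differentiating the last $r$ steps of a primal-dual solver. Liu, Chow, and Wu Fung proved that it is consistent as $r\to\infty$ on a fixed grid, under strict complementarity and exact detachment. We determine how large $r$ must be. We first prove finite-depth bounds that allow degenerate fluxes and inexact detachment. For their solver with $N$ time steps, depth of order $N$ is sufficient for uniformly regular equilibria, and in general it is necessary. For $1\ll r\ll N$, JFB-$r$ converges under mesh refinement to a different vector, which can have the wrong sign. Rescaling the step size of the terminal density removes this obstruction at no extra cost. Depth $O(\log(1/\varepsilon))$ then approximates the continuum sensitivity to accuracy $\varepsilon$ on all sufficiently fine grids, in every dimension.

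## 1. Introduction

Equilibria of potential mean-field games (MFGs) solve convex problems and are commonly computed by augmented-Lagrangian or primal-dual hybrid gradient (PDHG) iterations [1, 5]. An *inverse MFG* fits the agents' cost to observed densities [6, 20]. Its gradient can be obtained from an adjoint system [19] or by backpropagation through the solver. Recording only the last $r$ iterations reduces the memory cost of the second option [17, 18].

Liu, Chow, and Wu Fung [11] applied this truncation, called JFB-$r$, to Schur-preconditioned PDHG. Their main theorem [11, Theorem 4.5] states that the JFB-$r$ direction tends to the true gradient as $r\to\infty$. It assumes a locally fixed active set and detachment at the exact equilibrium. It concerns one grid and gives no estimate of the required depth.

General results on iterative differentiation do not supply that estimate. The nonsmooth theory of [4, 7] and the truncation bounds of [12] take a contraction factor as a hypothesis. The PDHG analysis of [3] treats strongly convex-concave problems, whereas the present Lagrangian is affine in the multiplier. Grid-independent step sizes and sublinear rates are known for preconditioned PDHG [9, 15], and mesh-independent linear rates are known for a Frank–Wolfe method on second-order MFGs [10]. These mesh-independence results concern forward iterates only.

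We show that grid-independent step sizes do not give a grid-independent tracked depth. The preconditioner of [11] nearly freezes the terminal value of the multiplier, and the derivative needs order $N$ iterations to respond to the terminal cost.

### 1.1. Contributions

- We prove that linearized PDHG steps near an equilibrium are strict contractions, even when the active set switches (Theorem 3.2). This gives bias bounds at every depth, with degenerate fluxes and inexact detachment allowed (Theorem 4.2). The main theorem of [11] is a special case.

- For a solver with a rescaled terminal step, we prove consistency with the continuum sensitivity at a mesh-independent geometric rate (Theorem 5.3). This needs no pointwise bounds on the discrete solutions.

- For the solver of [11], we prove a threshold at depth $r\asymp N$ and identify the limit on each side (Theorem 5.4). In a smooth one-dimensional example, its JFB update is an ascent direction whenever $n_0\le r\le N/n_0$ (Corollary 5.6).

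## 2. Setup and Discretization

### 2.1. Forward and Inverse Problems

Let $\Omega=(0,1)^d$ and $Q=\Omega\times(0,1)$. Divide $\Omega$ into cubes of side $h_x$ with centers $s_i$, and divide time into $N\ge2$ slabs $(t_{j-1},t_j)$ of length $h_t=1/N$. We identify grid functions with piecewise constant functions on $Q$. Unmarked norms and inner products are those of $L^2(Q)$.

Cell $(i,j)$ carries a density $\rho_i^j\ge0$ and one outgoing flux $m^j_{ik}\ge0$ for each neighbor $k\sim i$. We call these flux components *slots*. The slots $ik$ and $ki$ share a *face*; they are the variables $m^+$ and $-m^-$ of [11]. With $x=(\rho,m)$ and $c=c_\theta(s_i)$, the forward problem is to minimize

$$
f_\theta(x)=\int_Q\frac{|m|^2}{2c\rho}+\beta\rho\log\rho-\nu\rho
\quad\text{subject to}\quad
\frac{\rho^j_i-\rho_i^{j-1}}{h_t}+\sum_{k\sim i}\frac{m^j_{ik}-m^j_{ki}}{h_x}=0,
\tag{2.1}
$$

where $\rho^0=\mu_0$ and the integrand is extended to $\rho=0$ by lower semicontinuity. The coefficients are

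$$
(\beta,\nu)=(\gamma_I,0)\quad (j<N),\qquad
(\beta,\nu)=(\gamma_I+N\gamma_T,\;N\gamma_T\log\mu_1)\quad (j=N).
$$

Throughout, $\gamma_I,\gamma_T>0$, the density $\mu_0\ge0$ has positive mass, $\mu_1>0$, and $\theta\mapsto c_\theta>0$ is $C^1$. The data $\mu_0,\mu_1$ enter through their averages over cubes.

Write the constraint as $Kx=b$. Then $K^\top\phi=-(\partial_t^h\phi,\nabla^h\phi)$, where

$$
(\partial^h_t\phi)^j=(\phi^{j+1}-\phi^j)/h_t,\qquad \phi^{N+1}:=0,\qquad
(\nabla^h\phi)_{ik}=(\phi_k-\phi_i)/h_x .
$$

For any $\phi$, define $p[\phi]$ and $\rho[\phi]$ by

$$
p[\phi]=(\nabla^h\phi)_+,\qquad
\beta(\log\rho[\phi]+1)=\partial_t^h\phi+\tfrac c2|p[\phi]|^2+\nu .
\tag{2.2}
$$

There is a unique saddle point $(x^\star_\theta,\phi^\star_\theta)$. It satisfies $\rho^\star=\rho[\phi^\star]$ and $m^\star=c\rho^\star p^\star$ with $p^\star=p[\phi^\star]$ (appendix A).

We fix a parameter $\theta_0$ and omit it from the notation. Let $\mathcal S$ be the set of *degenerate* slots, where $\nabla^h\phi^\star=0$. The fixed-active-set assumption of [11] implies $\mathcal S=\emptyset$.

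The inverse objective is $F(\theta)=\ell(\rho^\star_\theta)$ with $\ell\in C^1$. To cover both distributed and terminal observations, let $G$ be the norm of $D\ell(\rho^\star)$ dual to

$$
\|\rho\|_*^2:=\|\rho\|^2+\|\rho^N\|_{L^2(\Omega)}^2 .
$$

### 2.2. Standard and Balanced PDHG

Let $\chi\in\{1,N\}$. Set $\lambda=1$ for $j<N$ and $\lambda=\chi/N$ for $j=N$, and let $\Lambda(\rho,m)=(\lambda\rho,m)$. We use dual-extrapolated PDHG with exact proximal steps, primal step $\tau\Lambda$, and dual step $\sigma(K\Lambda K^\top)^{-1}$. The numbers $\tau,\sigma>0$ are fixed, with $\kappa:=\tau\sigma<1$.

The *standard* solver, $\chi=N$, is that of [11]. The *balanced* solver, $\chi=1$, measures the terminal density in $L^2(\Omega)$, as is done in augmented-Lagrangian schemes such as [2]. The two cost the same per iteration, because $K\Lambda K^\top$ changes only in the last diagonal entry of its time block.

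Put $\xi=\Lambda^{-1/2}x$ and $y=\tau\Lambda^{1/2}K^\top\phi$. Let $\Pi$ be the orthogonal projection onto $V=\operatorname{ran}(\Lambda^{1/2}K^\top)$, and let $\xi_b$ be any feasible point. One step $z^+=T_\theta(z)$, with $z=(\xi,y)$, reads

$$
y^+=y+\kappa\Pi(\xi-\xi_b),\qquad
\zeta=\xi-2y^++y,\qquad
\xi^+=\operatorname{prox}_{\tau f_\theta\circ\Lambda^{1/2}}(\zeta).
\tag{2.3}
$$

The solver metric is

$$
\|z\|_M^2=\|\xi+y\|^2+(\kappa^{-1}-1)\|y\|^2 .
\tag{2.4}
$$

It is equivalent to $\|\xi\|^2+\|y\|^2$, with constants depending only on $\kappa$.

### 2.3. JFB-$r$ Through PDHG

The proximal map acts cell by cell. With $(\tilde\rho,\tilde m)=\Lambda^{1/2}\zeta$, its output is determined by

$$
m=c\rho p,\qquad m+\tau p=\tilde m_+,\qquad
\tilde\rho-\rho=\tau\lambda\big(\beta(\log\rho+1)-\nu-\tfrac c2|p|^2\big).
\tag{2.5}
$$

Eliminating $m$ and $p$ leaves a scalar equation for $\rho>0$ with nonvanishing derivative. Hence the output is a smooth function of $(\tilde\rho,\tilde m_+,c)$.

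Fix a unit vector $\dot\theta$, and let $\dot c=\partial_\theta c_\theta\,\dot\theta$. If $(a,w)$ is the variation of $(\tilde\rho,\tilde m)$, the chain rule gives

$$
\dot m=c\dot\rho\,p+c\rho\dot p+\dot c\rho p,\qquad
\dot m+\tau\dot p=\alpha w,\qquad
a-\dot\rho=\tau\lambda\Big(\frac{\beta\dot\rho}{\rho}-c\,p\cdot\dot p-\frac{\dot c}2|p|^2\Big).
\tag{2.6}
$$

The *slope* $\alpha$ acts slot by slot. It equals $1$ where $\tilde m>0$, equals $0$ where $\tilde m<0$, and lies in $[0,1]$ at ties $\tilde m=0$. At the equilibrium, $\tilde m=m^\star+\tau\nabla^h\phi^\star$, so the ties are exactly $\mathcal S$. Solving (2.6) gives

$$
\dot\rho=\frac{a+\tau\lambda\big[\frac{c\,p\cdot\alpha w}{c\rho+\tau}+\dot c|p|^2\big(\frac12-\frac{c\rho}{c\rho+\tau}\big)\big]}
{1+\frac{\tau\lambda\beta}{\rho}+\frac{\tau\lambda c^2|p|^2}{c\rho+\tau}},
\qquad
\dot p=\frac{\alpha w-(c\dot\rho+\dot c\rho)p}{c\rho+\tau}.
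\tag{2.7}
$$

In scaled variables we write this as $\dot\xi^+=J\dot\zeta+E$, where $E$ is the response to $\dot c$. The linearized step on $u=(\dot\xi,\dot y)$ is

$$
\dot y^+=\dot y+\kappa\Pi\dot\xi,\qquad
\dot\zeta=\dot\xi-2\dot y^++\dot y,\qquad
\dot\xi^+=J\dot\zeta+E,
\tag{2.8}
$$

or $u^+=Lu+P$ for short.

Given a detach point $\bar z$, set $z_n=T^n(\bar z)$ and $\delta=\|\bar z-z^\star\|_M$. JFB-$r$ runs $u_{n+1}=L_nu_n+P_n$ along this trajectory from $u_0=0$. It returns the vector $d_r$ with

$$
\langle d_r,\dot\theta\rangle=D\ell(\rho_r)\,\dot\rho_r .
$$

We assume that it uses a fixed slope $\alpha_0\in[\frac12,1]$ at ties, for instance the symmetric value $\frac12$. This convention plays no role near $z^\star$ when $\mathcal S=\emptyset$.

## 3. One-Step Contraction Without Strict Complementarity

Call a proximal output, or an equilibrium, *$R$-regular* if in every cell

$$
R^{-1}<c,\rho<R,\qquad |p|<R,\qquad |\partial_\theta c_\theta|<R .
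$$

Every equilibrium is $R$-regular for some $R$; these bounds correspond to [11, Assumption 3.4]. In sections 3 and 4, $C$ denotes a constant that depends only on $R,\gamma_I,\gamma_T,\tau,\sigma$. In particular, it does not depend on the grid.

### 3.1. Energy Identity and Cell Estimates

For a step (2.8), put $g=\dot\zeta-\dot\xi^+$. Then

$$
g+\dot y^+=-(\dot\xi^+-\dot\xi)-(\dot y^+-\dot y),\qquad
\Pi\dot\xi^+=\Pi(\dot\xi^+-\dot\xi)+\kappa^{-1}(\dot y^+-\dot y).
$$

The first identity and (2.4) give the inequality below. Pairing the two identities with $\dot\xi^+$ and $\dot y^+$, respectively, gives the equalities:

$$
\begin{gathered}
\|g+\dot y^+\|\le\|u^+-u\|_M,\qquad
\langle\dot\xi^+,g\rangle=\langle u^+,u-u^+\rangle_M,\\
\|u\|_M^2-\|u^+\|_M^2=2\langle\dot\xi^+,g\rangle+\|u^+-u\|_M^2 .
\end{gathered}
\tag{3.1}
$$

The same identities hold for the difference of two steps (2.3). In that case $\langle\dot\xi^+,g\rangle\ge0$, and we recover the known firm nonexpansiveness of $T$ [8, 11].

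Let $O$ be the coordinate projection onto the densities and the slots with $\alpha\ge\frac12$. Let $O'$ be the same projection with the terminal densities omitted.

**Lemma 3.1 (Cell estimates).** *For any slopes, $J$ is symmetric and $0\preceq J\preceq I$. If the proximal output is $R$-regular, then*

$$
\|\dot\xi^+\|^2+\|\dot\rho\|_*^2+\|O'g\|^2+\chi^{-1}\|Og\|^2
\le C\big(\langle\dot\xi^+,g\rangle+C\|\dot c\|^2\big).
$$

*Proof.* On a slot with $\alpha<1$ we have $p=0$, so $\dot m=c\rho\dot p$ and $\alpha w=(c\rho+\tau)\dot p$ there. Set $A=\beta\dot\rho^2/\rho+c\rho|\dot p|^2$. Since $w-\dot m=\tau\dot p+(1-\alpha)w$, equations (2.6) give, in each cell,

$$
\dot\xi^+\!\cdot g=\tau A+\frac{c\rho}{c\rho+\tau}\sum_k\alpha_k(1-\alpha_k)w_k^2
+\tau\dot c\big(\rho\,p\cdot\dot p-\tfrac12|p|^2\dot\rho\big).
\tag{3.2}
$$

For $\dot c=0$ and two inputs $\dot\zeta,\dot\zeta'$, the same computation shows that $J\dot\zeta\cdot(I-J)\dot\zeta'$ is the symmetric bilinear form associated with (3.2). Thus $J$ is symmetric and $J(I-J)\succeq0$.

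In an $R$-regular cell, Young's inequality gives $\dot\xi^+\cdot g\ge\frac\tau2A-C\dot c^2$. We have $\lambda\beta=\gamma_I$ for $j<N$, and $\lambda\beta=\chi(\gamma_T+\gamma_I/N)$ for $j=N$. Hence (2.6) yields

$$
\dot\rho^2/\lambda+|\dot m|^2\le C(A+\dot c^2),\qquad
(a-\dot\rho)^2/\lambda\le C(1+\lambda\beta)(A+\dot c^2).
$$

On a slot with $\frac12\le\alpha<1$ we have $|(1-\alpha)w|\le|\alpha w|=(c\rho+\tau)|\dot p|$. Thus $|w-\dot m|\le(c\rho+2\tau)|\dot p|$ on every slot retained by $O$. Finally, $\|\dot\rho\|_*^2\le C\int_QA$, because $\beta\ge N\gamma_T$ on the last slab. Integrating these bounds proves the claim. ∎

### 3.2. Contraction and Smoothing

Lemma 3.1 does not control $g$ on clipped slots. The upwind structure compensates for this. Call the slopes *admissible* if every face has a slot with $\alpha\ge\frac12$.

The flux part of any $y\in V$ satisfies $y_{ik}=-y_{ki}$. Therefore, at any input state with $m\ge0$,

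$$
\tilde m_{ik}+\tilde m_{ki}=m_{ik}+m_{ki}\ge0 .
$$

So the JFB slopes are admissible at every such state, and in particular at every output of $T$.

**Theorem 3.2 (One-step contraction).** *If the proximal output is $R$-regular and the slopes are admissible, then*

$$
\|L\|_M\le q:=e^{-1/(C\chi)} .
$$

*Proof.* Take $\dot c=0$. By antisymmetry, admissibility, and (3.1),

$$
\|\dot y^+\|^2\le2\|O\dot y^+\|^2\le4\|Og\|^2+4\|u^+-u\|_M^2 .
$$

Lemma 3.1 and (3.1) now give

$$
\|u^+\|_M^2\le C\chi\big(\langle\dot\xi^+,g\rangle+\|u^+-u\|^2_M\big)
\le C\chi\big(\|u\|_M^2-\|u^+\|_M^2\big).
$$

Rearrange and enlarge $C$. ∎

The last step is the classical passage from an error bound to a linear rate for a resolvent [16]. By comparison, [11, Theorem 3.6] obtains a strict decrease only after an unspecified number of steps.

To obtain the exact order of the depth, we also need estimates that do not involve $\chi$. The first one below is known as the Ritt property.

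**Lemma 3.3 (Smoothing).** *Fix $L$ and $P$ at an $R$-regular output, and let $u_n=\sum_{l<n}L^lP$. For $n\ge1$,*

$$
\|L^{n-1}(I-L)\|_M\le C/n,\qquad
\|u_n\|_M\le C\sqrt n,\qquad
\|u_n-u_{n-1}\|_M\le C/\sqrt n .
$$

The proof, given in appendix B, uses the symmetry of $J$.

## 4. One-Sided Sensitivity and Finite-Depth Consistency

When $\mathcal S\ne\emptyset$, the objective need not be differentiable. We therefore compare JFB-$r$ with one-sided derivatives.

**Lemma 4.1 (One-sided sensitivity).** *The limit $u^\star=\lim_{t\downarrow0}(z^\star_{\theta_0+t\dot\theta}-z^\star)/t$ exists. It is a fixed point of (2.8), linearized at $z^\star$, for some admissible slopes $\alpha^\star$. In particular, $F'(\theta_0;\dot\theta)=D\ell(\rho^\star)\dot\rho^\star$.*

The proof is in appendix A. The effect of degeneracy is measured by

$$
\Delta(\dot\theta):=\|\mathbf 1_{\mathcal S}\,\nabla^h\dot\phi^\star\| .
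$$

This quantity vanishes exactly when the perturbation creates no first-order flux through a degenerate face.

**Theorem 4.2 (Finite-depth consistency).** *Let the equilibrium be $R$-regular, and put $\operatorname{err}_r=|\langle d_r,\dot\theta\rangle-F'(\theta_0;\dot\theta)|$.*

1. *If $\bar z=z^\star$, then for every $r\ge1$,*
$$
\operatorname{err}_r\le CG\Big(\sqrt{\chi/r}\;e^{-r/(C\chi)}+\Delta(\dot\theta)\Big).
$$

2. *Suppose that $D\ell$ is locally Lipschitz. There are $\delta_h,C_h>0$, depending on the grid and the problem, such that every $\bar z$ with nonnegative flux and $\delta\le\delta_h$ satisfies*
$$
\operatorname{err}_r\le CG\big(\chi q^r+\chi^{3/2}\Delta(\dot\theta)\big)+C_h\,\delta\,r q^r .
$$
*For an arbitrary fixed $\bar z$, $\operatorname{err}_r\le CG\chi^{3/2}\Delta(\dot\theta)+O(rq^r)$ as $r\to\infty$.*

Under the hypotheses of [11, Theorem 4.5] we have $\Delta=0$. Part (1) then gives $|d_r-\nabla F|\le\varepsilon$ as soon as

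$$
r\ge CN\log(2+G/\varepsilon)\quad\text{(standard)},\qquad
r\ge C\log(2+G/\varepsilon)\quad\text{(balanced)}.
$$

Some nondecaying term is unavoidable whenever $F'(\theta_0;\cdot)$ is nonlinear, since $\langle d_r,\cdot\rangle$ is linear.

*Proof.* **Step 1: fixed points.** Linearize at $z^\star$ with admissible slopes. By Theorem 3.2, the map (2.8) has a unique fixed point $u$. At this point (3.1) gives $g=-\dot y$ and $\langle\dot\xi,g\rangle=0$. Lemma 3.1 and $\|\dot y\|^2\le2\|O\dot y\|^2$ then give $\|u\|_M^2\le C\chi$.

In unscaled variables, the fixed-point equations are (2.6) together with

$$
K\dot x=0,\qquad a-\dot\rho=\tau\lambda\,\partial_t^h\dot\phi,\qquad w=\dot m+\tau\nabla^h\dot\phi .
$$

The factor $\lambda$ cancels, so $(\dot x,\dot\phi)$ does not depend on $\chi$.

**Step 2: changing the slopes on $\mathcal S$.** Since $p^\star=0$ on $\mathcal S$, formula (2.7) shows that such a change affects only $\dot m|_{\mathcal S}$, and by at most $|w|$. For $u^\star$ we have $w=c\rho^\star(\nabla^h\dot\phi^\star)_++\tau\nabla^h\dot\phi^\star$ on $\mathcal S$. Hence every linearization at $z^\star$ satisfies

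$$
\|Lu^\star+P-u^\star\|_M\le C\Delta(\dot\theta).
\tag{4.1}
$$

**Step 3: exact detachment.** Let $u_\infty$ be the fixed point for the JFB slopes. Then $u_r-u_\infty=-L^ru_\infty$. Lemma 3.1 with $\dot c=0$, identity (3.1), and Lemma 3.3 give

$$
\|\dot\rho_r-\dot\rho_\infty\|_*^2
\le C\|L^ru_\infty\|_M\,\|L^{r-1}(I-L)u_\infty\|_M
\le C\,\frac{\chi}{r}\,q^r .
\tag{4.2}
$$

This argument applies equally to any other fixed admissible slopes at $z^\star$.

For every $u$ we have $\|\dot\rho\|_*\le C\sqrt\chi\,\|u\|_M$. By Step 1, we may take $\chi=1$ when estimating $\dot\rho_\infty-\dot\rho^\star$. Theorem 3.2 and (4.1) then give $\|\dot\rho_\infty-\dot\rho^\star\|_*\le C\Delta(\dot\theta)$. This proves (1).

**Step 4: inexact detachment.** Let $U=\{z:m\ge0,\ \|z-z^\star\|_M\le\delta_h\}$. This set is convex and invariant under $T$. Choose $\delta_h$ so small that on $U$ all proximal outputs are $R$-regular and $\tilde m$ keeps its equilibrium sign outside $\mathcal S$.

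Along a segment in $U$, the input $\tilde m$ is affine. Hence $T$ is piecewise smooth along the segment, with derivative given by some $L$ covered by Theorem 3.2. It follows that $\|z_n-z^\star\|_M\le q^n\delta$.

Formula (2.7) is smooth in $(\rho,p)$, and the slopes at $z_n$ differ from $\alpha^\star$ only on $\mathcal S$. Therefore (4.1) gives

$$
\|u_{n+1}-u^\star\|_M\le q\|u_n-u^\star\|_M+C\Delta(\dot\theta)+C_hq^n\delta .
$$

Summing this recursion, as in [7, 12], yields

$$
\|u_r-u^\star\|_M\le C\sqrt\chi\,q^r+C\chi\Delta(\dot\theta)+C_h\delta rq^r .
$$

Multiply by $CG\sqrt\chi$. Replacing $D\ell(\rho^\star)$ by $D\ell(\rho_r)$ costs at most $C_h\delta q^r$, which proves the first bound in (2).

Finally, $T$ is firmly nonexpansive on a finite-dimensional space and has a unique fixed point. Every trajectory therefore converges to $z^\star$ and enters $U$. Starting the recursion at the entrance time proves the last statement. ∎

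## 5. Mesh Refinement and the Depth Threshold

### 5.1. True and Frozen Continuum Sensitivities

For $\varphi\in C^1(\overline Q)$, set

$$
\varrho=\exp\Big(\frac{\partial_t\varphi+\frac c2|\nabla\varphi|^2}{\gamma_I}-1\Big),\qquad
\varrho_T=\mu_1\exp\Big(-\frac{\varphi(1)}{\gamma_T}-1\Big),\qquad
\mathsf D=\partial_t+c\nabla\varphi\cdot\nabla .
$$

Here $\nabla$ is the spatial gradient and $\varphi(1)=\varphi(\cdot,1)$. The continuum equilibrium condition is

$$
\int_Q\varrho\,\mathsf D\psi=\int_\Omega\big(\varrho_T\psi(1)-\mu_0\psi(0)\big)
\qquad\text{for all }\psi\in H^1(Q).
\tag{5.1}
$$

It implies $\varrho(0)=\mu_0$, $\varrho(1)=\varrho_T$, and the continuity equation with no boundary flux. This elliptic formulation goes back to Lions; see [13] for regularity theory in related settings.

**Assumption 5.1 (Regular continuum equilibrium).** *The densities $\mu_0,\mu_1$ are continuous and positive on $\overline\Omega$, and $\theta\mapsto c_\theta$ is $C^1$ into the positive functions in $C(\overline\Omega)$. For $\theta$ near $\theta_0$, equation (5.1) has solutions $\varphi_\theta$ that are bounded in $C^1(\overline Q)$. Each spatial partial derivative of $\varphi=\varphi_{\theta_0}$ is nonzero almost everywhere.*

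The last condition allows the flux to vanish on hypersurfaces, such as planes of symmetry. Nothing is assumed about the discrete active sets.

The linearization of (5.1) is

$$
\begin{gathered}
\dot\varrho=\frac{\varrho}{\gamma_I}\Big(\mathsf D\dot\varphi+\frac{\dot c}2|\nabla\varphi|^2\Big),\\
\int_Q\Big(\dot\varrho\,\mathsf D\psi+\varrho\,(c\nabla\dot\varphi+\dot c\nabla\varphi)\cdot\nabla\psi\Big)
+\frac1{\gamma_T}\int_\Omega\varrho_T\,\dot\varphi(1)\psi(1)=0 .
\end{gathered}
\tag{5.2}
$$

Its bilinear form is coercive on $H^1(Q)$. We use two solutions:

- The *true* sensitivity $(\dot\varphi,\dot\varrho)$ solves (5.2) with trial and test space $H^1(Q)$.
- The *frozen* sensitivity $(\dot\varphi^\circ,\dot\varrho^\circ)$ solves it with trial and test space $H^\circ=\{\psi\in H^1(Q):\psi(1)=0\}$.

The frozen problem describes agents whose terminal cost does not react to changes in the terminal density.

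In this section, $\ell(\rho)=\frac12\|\rho-\varrho^{\rm obs}\|^2$ with $\varrho^{\rm obs}\in L^2(Q)$, and $\mathcal F(\theta)=\ell(\varrho_\theta)$. The function $\mathcal F$ is differentiable at $\theta_0$ (appendix C). Its gradient and the *frozen direction* $d^\circ$ are given by

$$
\langle\nabla\mathcal F,\dot\theta\rangle=\langle\varrho-\varrho^{\rm obs},\dot\varrho\rangle,\qquad
\langle d^\circ,\dot\theta\rangle=\langle\varrho-\varrho^{\rm obs},\dot\varrho^\circ\rangle .
$$

### 5.2. Limits Under Refinement

All limits below are taken along an arbitrary sequence of grids with $h_x,h_t\to0$.

**Lemma 5.2 (Discrete a priori bounds).** *Suppose that Assumption 5.1 holds, that $\partial_t\varphi,\nabla\varphi,c,\mu_1$ are Lipschitz, and that $h_t\asymp h_x$. If $d\le3$, then $\rho^\star$ is bounded in $L^2(Q)$. If $d=1$, the discrete equilibria are $R$-regular with one $R$.*

**Theorem 5.3 (Fixed-depth continuum limit).** *Under Assumption 5.1, there are $C_0$ and $q_0<1$, depending only on the continuum problem and on $\tau,\sigma$, with the following property. For any detach points with $\delta\to0$ and every fixed $r$,*

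$$
\limsup\|\dot\rho_r-\dot\varrho\|\le C_0q_0^r\quad\text{(balanced)},\qquad
\limsup\|\dot\rho_r-\dot\varrho^\circ\|\le C_0q_0^r\quad\text{(standard)}.
$$

*If $\rho^\star$ is bounded in $L^2(Q)$, the same bounds hold for $|d_r-\nabla\mathcal F|$ and $|d_r-d^\circ|$, respectively.*

The proof uses a duality gap to show that the tracked states converge in measure. The matrices $J$ are bounded by $1$ at every state, so this is enough to pass to the limit in (2.8). The limit recursion is a contraction, and its dual space determines the terminal condition. Appendix C contains the details and the proof of Lemma 5.2.

We next let the depth grow with the grid.

**Theorem 5.4 (Depth threshold).** *Suppose that Assumption 5.1 holds and that the discrete equilibria are $R$-regular with one $R$. Detach exactly, and let $r\to\infty$ along the sequence of grids. Then $F'(\theta_0;\dot\theta)\to\langle\nabla\mathcal F,\dot\theta\rangle$. For the balanced solver, $d_r\to\nabla\mathcal F$. For the standard solver,*

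$$
d_r\to\nabla\mathcal F\quad\text{if } r/N\to\infty,\qquad
d_r\to d^\circ\quad\text{if } r/N\to0 .
$$

The mechanism is visible in Lemma 3.3. Since $\tau\sqrt\chi\,\|\dot\phi_r^N\|_{L^2(\Omega)}\le\|\dot y_r\|$, that lemma gives

$$
\|\dot\phi^N_r\|_{L^2(\Omega)}\le C\sqrt{r/\chi}.
\tag{5.3}
$$

For the standard solver, the terminal multiplier therefore cannot respond to $\theta$ in $o(N)$ steps. The full proof is in appendix D.

### 5.3. Failure of Descent Below the Threshold

The two sensitivities differ whenever the terminal density depends on $\theta$ to first order, that is, whenever $\dot\varphi(1)\ne0$.

**Proposition 5.5 (Separation of the limits).** *Suppose that Assumption 5.1 holds and $\dot\varphi(1)\neq0$. Then $\dot\varrho\ne\dot\varrho^\circ$, so $d^\circ\ne\nabla\mathcal F$ for all $\varrho^{\rm obs}$ outside a closed affine hyperplane. If also $\dot c=c$, then $\dot\varrho$ and $\dot\varrho^\circ$ are linearly independent.*

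*Proof.* Suppose that $a_1\dot\varrho+a_2\dot\varrho^\circ=0$. Put $\varsigma=a_1+a_2$, and assume that $\varsigma=0$ or $\dot c=c$. It suffices to prove $a_1=a_2=0$.

Let $\omega=a_1\dot\varphi+a_2\dot\varphi^\circ+\varsigma\varphi$. Combining the two problems (5.2) gives $\int_Qc\varrho\nabla\omega\cdot\nabla\psi=0$ for all $\psi\in H^\circ$. The choice $\psi=(1-t)\omega$ shows that $\omega$ depends only on $t$. The formula for the density in (5.2) then becomes

$$
\omega'(t)=\varsigma\gamma_I(\log\varrho+1).
$$

If $\varsigma\ne0$, then $\varrho$ depends only on $t$, and it is constant by conservation of mass. Testing (5.1) with $\varphi$ then gives $\nabla\varphi=0$, contrary to Assumption 5.1.

Hence $\varsigma=0$, and $\omega$ is a constant equal to $a_1\dot\varphi(1)$. Testing (5.2) with $1$ gives $\int_\Omega\varrho_T\dot\varphi(1)=0$, so this constant is zero. Thus $a_1=a_2=0$. ∎

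The next example verifies all the hypotheses above. It shows that the order $N$ in Theorem 4.2 cannot be lowered, even if one asks only for descent.

**Corollary 5.6 (Ascent below the threshold).** *Let $d=1$, $h_x=h_t$, $c_\theta=e^\theta$, $\theta_0=0$, $\mu_0=1$, and $\mu_1=1+\epsilon\cos\pi s$. Fix $\gamma_I,\gamma_T,\tau,\sigma$ as in section 2. For every sufficiently small $\epsilon>0$, there are a smooth positive $\varrho^{\rm obs}$ and an integer $n_0$ such that, for exact detachment and $N\ge n_0$:*

1. *for the standard solver, $-d_r$ is a strict ascent direction for $F$ if $n_0\le r\le N/n_0$, and a strict descent direction if $r\ge n_0N$;*
2. *for the balanced solver, $-d_r$ is a strict descent direction for every $r\ge n_0$.*

*Proof.* Work with even functions on $(\mathbb R/2\mathbb Z)\times[0,1]$. The classical form of (5.1) is

$$
\varphi_{tt}+2c\varphi_s\varphi_{st}+(c^2\varphi_s^2+\gamma_Ic)\varphi_{ss}=0,\qquad
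\log\varrho(0)=0,\qquad \log\varrho(1)=\log\varrho_T .
$$

For $\epsilon=0$, it is solved by $\varphi=\gamma_I(t-1)-\gamma_T$. The linearization there is the Neumann–Robin operator

$$
\psi\mapsto\big(\psi_{tt}+\gamma_Ic\,\psi_{ss},\ \ \psi_t(0)/\gamma_I,\ \ \psi_t(1)/\gamma_I+\psi(1)/\gamma_T\big).
$$

By Schauder theory, this is an isomorphism from $C^{2,1/2}$ onto $C^{0,1/2}\times C^{1,1/2}\times C^{1,1/2}$. The implicit function theorem gives solutions that are smooth in $(\epsilon,\theta)$ near $(0,0)$, with values in $C^{2,1/2}$. With $k=\pi\sqrt{\gamma_Ic}$, they satisfy

$$
\varphi=\gamma_I(t-1)-\gamma_T
+\epsilon\,\frac{\cosh(kt)\cos\pi s}{k\sinh k/\gamma_I+\cosh k/\gamma_T}+O(\epsilon^2).
$$

The $s$-derivative of the remainder vanishes at $s=0$ and $s=1$, so it is $O(\epsilon^2\sin\pi s)$. Hence $\varphi_s\neq0$ in $Q$, and Assumption 5.1 holds. By Lemma 5.2, Theorem 5.4 applies.

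At $t=1$, the coefficient of $\epsilon\cos\pi s$ is $(k\tanh k/\gamma_I+1/\gamma_T)^{-1}$. Its derivative in $\theta$ is nonzero, so $\dot\varphi(1)\ne0$. By Proposition 5.5, there is a small smooth function $v$ with

$$
\langle v,\dot\varrho\rangle>0>\langle v,\dot\varrho^\circ\rangle .
$$

These inequalities persist under small $L^2$ perturbations of $v$. Taking $\varrho^{\rm obs}$ to be a smooth positive approximation of $\varrho-v$ therefore gives $\mathcal F'(0)>0>d^\circ$.

If one of the assertions failed for arbitrarily large $n_0$, the corresponding pairs $(N,r)$ would form a sequence contradicting Theorem 5.4. ∎

## 6. Conclusion

For uniformly regular equilibria, the tracked depth needed by the solver of [11] is proportional to the number of time steps. Well below that depth, JFB-$r$ computes the sensitivity of a game with a frozen terminal cost. The frozen direction also vanishes when the data are fitted exactly, so this does not contradict the successful reconstructions in [11]. Balancing the terminal step makes the required depth independent of the mesh.

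As in [11], the analysis concerns exact proximal steps. The continuum results assume a regular continuum equilibrium and give no rate in the mesh size. For $d\ge2$, Theorem 5.4 also assumes uniform pointwise bounds on the discrete equilibria, which Theorem 5.3 does not need. We have not proved those bounds in higher dimensions.

## Appendix A. Equilibria and Proof of Lemma 4.1

**Step 1: existence.** There is a feasible point with all entries positive. To construct one, move $\mu_0$ to a constant density during the first slab, and add the same positive constant to all slots. The function $f_\theta$ is closed, convex, and coercive, so a minimizer and a multiplier exist.

The entropy has slope $-\infty$ at zero, so $\partial f_\theta$ is empty wherever a density vanishes. Thus $\rho^\star>0$. Stationarity gives $\rho^\star=\rho[\phi^\star]$ and $m^\star=c\rho^\star p[\phi^\star]$.

**Step 2: the duality gap.** Let $\mathrm{KL}(a|a')=a\log(a/a')-a+a'$, which is at least $(\sqrt a-\sqrt{a'})^2$. For feasible $x$ with $\rho>0$, define

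$$
\Gamma(x,\phi)=\int_Q\frac{c\rho}2\Big|\frac m{c\rho}-p[\phi]\Big|^2
+m\cdot(-\nabla^h\phi)_++\beta\,\mathrm{KL}(\rho\,|\,\rho[\phi]).
$$

All three terms are nonnegative. Completing the square in $f_\theta(x)+\langle\phi,Kx-b\rangle$ and using (2.2) gives

$$
\Gamma(x,\phi)=f_\theta(x)+\int_Q\beta\rho[\phi]+\langle\phi,b\rangle .
$$

Since $\Gamma(x^\star,\phi^\star)=0$, it follows that

$$
\Gamma(x^\star,\phi)+\Gamma(x,\phi^\star)=\Gamma(x,\phi).
\tag{A.1}
$$

In particular, any two saddle points have the same $\rho$ and $p$. By (2.2), they have the same $\partial_t^h\phi$, and hence the same $\phi$.

**Step 3: difference quotients.** Apply (A.1) at the parameter $\theta=\theta_0+t\dot\theta$, with $(x,\phi)$ the equilibrium at $\theta_0$. The right side is $O(t^2)$. The term $\Gamma(x,\phi^\star_\theta)$ then shows that $\rho^\star$ and $p^\star$ change by $O(t)$. By (2.2), so does $\phi^\star$. Thus the difference quotients are bounded.

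The output of (2.5) is smooth in $(\tilde\rho,\tilde m_+,c)$. Hence every cluster point of the quotients solves the fixed-point equations of (2.8), with $\alpha w$ replaced by $w_+$ on $\mathcal S$.

The difference of two cluster points is a fixed point of $L$, with secant slopes in $[0,1]$ on $\mathcal S$. For this difference, (3.1) and Lemma 3.1 give $\dot\xi=0$ and $O\dot y=0$. Thus $\partial_t^h\dot\phi=0$, and the difference vanishes. This is the kernel argument of [11, Theorem 3.6], and it shows that the limit $u^\star$ exists.

Set $\alpha^\star=\mathbf 1_{\{w\ge0\}}$ on $\mathcal S$. On a degenerate face,

$$
w_{ik}+w_{ki}=\dot m^\star_{ik}+\dot m^\star_{ki}\ge0,
$$

because both fluxes vanish at $t=0$ and are nonnegative for $t>0$. On every other face, one slot has $\tilde m>0$. Hence $\alpha^\star$ is admissible. ∎

## Appendix B. Proof of Lemma 3.3

**Step 1: the Ritt bound.** Let $v_n=L^nv=(\xi_n,y_n)$, and let $g_n$ be the residual $g$ of the step that produces $v_n$. Use primes for the trajectory from $v'=(L-I)v$, so that $v_n'=v_{n+1}-v_n$. By (3.1),

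$$
\sum_{n\ge1}\big(2\langle\xi_n,g_n\rangle+\|v_n-v_{n-1}\|_M^2\big)\le\|v\|_M^2,
$$

and likewise with primes. In particular, $\|v'\|_M\le\|v\|_M$. Lemma 3.1 gives $\|\xi_n\|^2\le C\langle\xi_n,g_n\rangle$, and again likewise with primes.

Since $y_n'=\kappa\Pi\xi_n$, we have $\|y_n'\|^2=\kappa\langle\xi_n,y'_n\rangle$. Write $y_n'=-g_n'+(g_n'+y_n')$. The Cauchy–Schwarz inequality for the form $J(I-J)$, together with (3.1), gives

$$
\|y_n'\|^2\le\langle\xi_n,g_n\rangle^{1/2}\langle\xi'_n,g'_n\rangle^{1/2}+\|\xi_n\|\,\|v'_n-v'_{n-1}\|_M .
$$

Sum over $n$ and add $\sum_n\|\xi'_n\|^2\le C\|v'\|_M^2$. Since $\|v'_n\|_M$ is nonincreasing, we obtain

$$
n\|v_n'\|_M^2\le C\|v\|_M\|v'\|_M .
$$

Let $a_n=\|L^n(I-L)\|_M$. Replacing $v$ by $L^nv$ gives $na_{2n}^2\le Ca_n$, that is, $(2na_{2n})^2\le4C\,(na_n)$. As $a_1\le1$, the numbers $na_n$ are bounded along powers of two. Since $a_n$ is nonincreasing, $a_n\le C_1/(n+1)$ for all $n\ge0$.

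**Step 2: the forced recursion.** Lemma 3.1 gives $\langle\dot\xi^+,g\rangle\ge-C$. By (3.1), $\|u_{n+1}\|_M^2\le\|u_n\|_M^2+C$. Hence $\|u_n\|_M\le C\sqrt n$.

Let $b_n=\|L^nP\|_M=\|u_{n+1}-u_n\|_M$, which is nonincreasing. For $k\ge1$,

$$
kL^{2n}P=L^{2n}u_k+\sum_{l<k}(I-L^l)L^n\,L^nP .
$$

Since $\|(I-L^l)L^n\|_M\le la_n$, this gives $b_{2n}\le Ck^{-1/2}+ka_nb_n$. For $n\ge2C_1$, take $k=\lfloor n/(2C_1)\rfloor$. Then

$$
\sqrt{2n}\,b_{2n}\le C+2^{-1/2}\sqrt n\,b_n .
$$

Thus $\sqrt n\,b_n$ is bounded along powers of two, and then for all $n$ by monotonicity. ∎

## Appendix C. Proofs of Lemma 5.2 and Theorem 5.3

Constants here may depend on the continuum problem. A subscript $h$ marks a grid object. We index slots by their directions $e\in\{\pm e_1,\dots,\pm e_d\}$ and put $\bar p=((\partial_e\varphi)_+)_e$. Slots missing at the boundary are set to zero; they occupy a set of vanishing measure. The argument allows arbitrary slopes in $[0,1]$ at ties.

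**Step 1: differentiability of $\mathcal F$.** The field $(\varrho,c\varrho\nabla\varphi)$ is the gradient of $\gamma_I\varrho$ with respect to $(\partial_t\varphi,\nabla\varphi)$. The corresponding Hessian is uniformly positive definite on bounded sets. Also, $-\varrho_T$ has a positive derivative in $\varphi(1)$.

Subtract (5.1) at $\theta_0$ from (5.1) at $\theta$. By the $C^1$ bound, $\varphi_\theta-\varphi$ solves a linear problem that is uniformly bounded and coercive on $H^1(Q)$, with data of size $O(|\theta-\theta_0|)$. Thus $\varphi_\theta\to\varphi$ in $H^1$.

The coefficients of this linear problem therefore converge boundedly in measure to those of (5.2). By coercivity, the difference quotients converge in $H^1$ to the solution of (5.2). Hence $\varrho_\theta$ is differentiable in $L^2$ at $\theta_0$, with derivative $\dot\varrho$.

**Step 2: convergence of equilibria.** We use the duality gap, in the manner of error estimates for discrete optimal transport [14]. Define comparison functions as follows:

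- $\hat\phi_i^j=\varphi(s_i,t_j)$;
- $\hat\rho^j_i$ is the mean of $\varrho(t_j)$ over cube $i$;
- $\hat m^j_{ik}$ is the positive part of the mean normal component of $c\varrho\nabla\varphi$, from $i$ to $k$, over the common face and slab $j$.

The mass balance on each cell shows that $\hat x=(\hat\rho,\hat m)$ is feasible.

Let $\eta$ be $h_x+h_t$ plus the modulus of continuity of $(\partial_t\varphi,\nabla\varphi,c,\mu_1)$ at that scale. Both $\hat\rho$ and $\rho[\hat\phi]$ equal $\varrho+O(\eta)$. On the last slab, this follows by dividing (2.2) by $N$ and using $\varrho(1)=\varrho_T$.

On existing slots, both $\hat m/(c\hat\rho)$ and $\hat p=p[\hat\phi]$ equal $\bar p+O(\eta)$. If $\hat m_{ik}$ and $(-\nabla^h\hat\phi)_{ik}$ are both positive, then both are $O(\eta)$. Since $\int_Q\beta=\gamma_I+\gamma_T$, we get $\Gamma(\hat x,\hat\phi)\le C\eta^2$. By (A.1),

$$
\int_Q(1+\rho^\star)|p^\star-\hat p|^2+\beta\,\mathrm{KL}(\hat\rho\,|\,\rho^\star)\le C\eta^2 .
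\tag{C.1}
$$

Consequently,

$$
\sqrt{\rho^\star}\to\sqrt\varrho
\quad\text{and}\quad
\sqrt{1+\rho^\star}\,p^\star\to\sqrt{1+\varrho}\,\bar p
\quad\text{in }L^2(Q),
$$

and $\rho^{\star N}\to\varrho_T$ in measure on $\Omega$. The identity $(\nabla^h\phi)_{ik}=p[\phi]_{ik}-p[\phi]_{ki}$ also gives $\nabla^h\phi^\star\to(\partial_e\varphi)_e$ in $L^2(Q)$.

Under the hypotheses of Lemma 5.2, $\eta=O(h_t)$. Each cell has volume comparable to $h_t^{d+1}$, so the integrand of (C.1) is at most $Ch_t^{1-d}$ in every cell. For $d=1$, this bounds $p^\star$ and bounds $\rho^\star$ above and away from zero. In general, it gives

$$
\int_Q\big(\sqrt{\rho^\star}-\sqrt{\hat\rho}\big)^4\le Ch_t^{3-d}.
$$

This proves Lemma 5.2.

**Step 3: the tracked states.** The quantity $\sqrt{1+\rho}\,p$ is a Lipschitz function of the cell input $\zeta$, uniformly over all inputs and grids. Indeed, for $\dot c=0$, the bounds $0\preceq J\preceq I$, (2.6), and (3.2) give

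$$
|\dot m|+\sqrt{1+\rho}\,|\dot p|\le C|\dot\zeta|,\qquad
c|\dot\rho||p|\le|\dot m|+c\rho|\dot p|\le C\sqrt{1+\rho}\,|\dot\zeta| .
$$

These inequalities bound its derivative.

By nonexpansiveness, all tracked inputs and outputs lie within $C\delta$ of their equilibrium values. At each fixed tracked step, Step 2 therefore gives

$$
\rho\to\varrho\ \text{ in measure},\qquad
\sqrt{1+\rho}\,p\to\sqrt{1+\varrho}\,\bar p\ \text{ in }L^2(Q).
\tag{C.2}
$$

For $\chi=1$, we also have $\rho^N\to\varrho_T$ in measure. Moreover, $\tilde m_e$ converges in measure to $c\varrho(\partial_e\varphi)_++\tau\partial_e\varphi$, which is nonzero almost everywhere. Hence $\alpha_e\to\mathbf 1_{\{\partial_e\varphi>0\}}$ in measure.

**Step 4: the projections.** Embed the scaled primal space isometrically in

$$
\mathcal H=L^2(Q)\times L^2(Q)^{2d}\times L^2(\Omega),\qquad
\xi\mapsto\big(\rho\,\mathbf 1_{j<N},\ m,\ \rho^N/\sqrt\chi\big).
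$$

Then $V_h$ consists of the vectors $(-\mathbf 1_{j<N}\partial_t^h\psi,\,-\nabla^h\psi,\,\sqrt\chi\,\psi^N)$. Let $\mathsf B\psi=(-\partial_t\psi,(-\partial_e\psi)_e)$, and define the closed subspace

$$
V_\infty=\{(\mathsf B\psi,\psi(1)):\psi\in H^1(Q)\}\quad\text{(balanced)},\qquad
V_\infty=\mathsf BH^\circ\times L^2(\Omega)\quad\text{(standard)}.
$$

Every element of $V_\infty$ is a strong limit of elements of $V_h$. By density, it suffices to consider smooth functions. In the balanced case, sample $\psi$. In the standard case, approximate $(\mathsf B\psi,\omega)$ by sampling $\psi+N^{-1/2}\omega$.

Conversely, consider a bounded sequence in $V_h$, with potentials $\psi_h$. The identity

$$
\psi_h^j=\psi_h^N-h_t\sum_{j\le l<N}(\partial_t^h\psi_h)^l
\tag{C.3}
$$

shows that $\psi_h$ is bounded in $L^2(Q)$. Along a subsequence, $\psi_h\rightharpoonup\psi$. Summation by parts identifies the weak limits of the difference quotients with the derivatives of $\psi$, so $\psi\in H^1(Q)$. Passing to the limit in (C.3) shows that $\psi(1)$ is the weak limit of $\psi_h^N$. This limit is zero when $\chi=N$. Thus all weak limits lie in $V_\infty$.

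These two properties imply $\Pi_h\to\Pi_\infty$ strongly. Indeed, they identify every weak cluster point of $\Pi_hv$ as $\Pi_\infty v$, and then $\|\Pi_hv\|^2=\langle v,\Pi_hv\rangle\to\|\Pi_\infty v\|^2$.

**Step 5: the cell maps.** On $Q$, define $J_\infty$ and $E_\infty$ by (2.6), with state $(c,\varrho,\bar p)$, with $\beta=\gamma_I$ and $\lambda=1$, and with the limiting slopes. On the terminal component, set $J_\infty=(1+\tau\gamma_T/\varrho_T)^{-1}$ and $E_\infty=0$.

We first show that $E_h\to E_\infty$ in $\mathcal H$. Take $a=w=0$ in (2.7). The denominator is at least $\max(X,2\sqrt X)$, where $X=\tau\lambda c^2|p|^2/(c\rho+\tau)$. Therefore

$$
|\dot\rho|\le C(1+\rho),\qquad
|\dot\rho|\le C\sqrt{\lambda(1+\rho)}\,|p|,\qquad
|\dot m|=\tau|\dot p|\le C|p| .
$$

So $|E_h|\le C\sqrt{1+\rho}\,|p|$ in every cell. By (C.2), this bound converges in $L^2(Q)$, and its norm on the last slab tends to zero. Vitali's theorem gives the claim.

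Next, let grid functions $\dot\zeta_h$ converge to $\dot\zeta$ in $\mathcal H$. In the standard case, assume that the terminal component of $\dot\zeta$ is zero. We claim that $J_h\dot\zeta_h\to J_\infty\dot\zeta$.

Before the last slab, the matrices $J_h$ are bounded by $1$ and converge in measure, which suffices. On the last slab, the flux input tends to zero in norm and can be discarded, since $\|J_h\|\le1$. In the standard case, the same is true of the density input.

In the balanced case, apply (2.7) on the last slab with $w=0$, $\dot c=0$, and $\lambda=h_t$. We have $\lambda\beta\to\gamma_T$, and $h_t|p^N|^2\to0$ in $L^1(\Omega)$ by (C.2). So the factor multiplying $a^N$ converges boundedly in measure to $(1+\tau\gamma_T/\varrho_T)^{-1}$. The flux output satisfies

$$
h_t|\dot m^N|^2\le\min\big(1,\,c^2h_t|p^N|^2\big)\,|a^N|^2 ,
$$

and the right side tends to zero in $L^1(\Omega)$. This proves the claim.

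**Step 6: the limit recursion.** By induction on $r$, the vectors $u_r$ converge strongly to the iterates of (2.8) with $\Pi_\infty,J_\infty,E_\infty$. In the standard case, the terminal components of these iterates remain zero, as Step 5 requires. In that case we restrict the recursion to vectors with zero terminal components.

The proof of Theorem 3.2 applies to the limit recursion with $\chi$ replaced by $1$, for three reasons. The estimates of Lemma 3.1 hold pointwise on $Q$. On the terminal component, $g=\tau\gamma_T\dot\xi^+/\varrho_T$. Finally, $y_e=-y_{-e}$ on $V_\infty$, and one of these two slots has slope $1$ almost everywhere. Hence the iterates converge at a rate $q_0<1$ to a fixed point.

At this fixed point, write the nonterminal part of $\dot y$ as $\tau\mathsf B\psi$. Since $g=-\dot y$, equations (2.6) give $\dot p_e=\alpha_e\partial_e\psi$ and

$$
\dot\rho=\frac{\varrho}{\gamma_I}\Big(\mathsf D\psi+\frac{\dot c}2|\nabla\varphi|^2\Big),\qquad
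\sum_e\dot m_e\,e=c\dot\rho\nabla\varphi+c\varrho\nabla\psi+\dot c\varrho\nabla\varphi .
$$

In the balanced case, the terminal component of $\dot\xi$ is $-\varrho_T\psi(1)/\gamma_T$. The remaining equation, $\Pi_\infty\dot\xi=0$, is then exactly (5.2) with $\dot\varphi$ replaced by $\psi$. It is posed on $H^1(Q)$ in the balanced case and on $H^\circ$ in the standard case.

The density $\dot\rho_r$ on the last slab has $L^2(Q)$ norm equal to $\sqrt{\chi/N}$ times the norm of the terminal component. This tends to zero in both cases. Hence $\dot\rho_r$ converges strongly in $L^2(Q)$, and the sensitivity bounds follow.

If $\rho^\star$ is bounded in $L^2(Q)$, then $\rho_r\rightharpoonup\varrho$ in $L^2(Q)$. Pairing $\rho_r-\varrho^{\rm obs}$ with $\dot\rho_r$ gives the bounds on $d_r$. ∎

## Appendix D. Proof of Theorem 5.4

Uniform regularity and (C.1) give $\rho^\star\to\varrho$ strongly in $L^2(Q)$. It therefore suffices to identify the weak limits of the density sensitivities.

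**Step 1: large depth.** On each grid, fix admissible slopes at $z^\star$, and let $\dot\rho_\infty$ be the density of the corresponding fixed point. It does not depend on $\chi$. Apply (4.2) and appendix C to the balanced recursion with these slopes. For each fixed $n$,

$$
\limsup\|\dot\rho_\infty-\dot\varrho\|\le Ce^{-n/C}+C_0q_0^n .
$$

Hence $\dot\rho_\infty\to\dot\varrho$. With the slopes $\alpha^\star$, this proves the convergence of $F'(\theta_0;\dot\theta)$. With the JFB slopes, (4.2) shows that $\dot\rho_r\to\dot\varrho$ whenever $r/\chi\to\infty$.

**Step 2: bounds below the threshold.** Let $\chi=N$, $r\to\infty$, and $r/N\to0$. Lemma 3.3 and (3.1) give

$$
\langle\dot\xi_r,g_r\rangle\le\|u_r\|_M\|u_r-u_{r-1}\|_M\le C,
$$

as well as

$$
g_r+\dot y_r\to0,\qquad
\kappa\Pi_h\dot\xi_r=\dot y_{r+1}-\dot y_r\to0 .
$$

By Lemma 3.1, the norms $\|\dot\xi_r\|$, $\|\dot\rho_r\|_*$, and $\|O'g_r\|$ are bounded. In particular, the terminal component $\dot\rho_r^N/\sqrt N$ of $\dot\xi_r$ tends to zero. By admissibility and antisymmetry, the nonterminal part of $\dot y_r$ is bounded. By (5.3), $\dot\phi_r^N\to0$ in $L^2(\Omega)$.

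**Step 3: identification of the limit.** Pass to a subsequence along which $\dot\xi_r\rightharpoonup\dot\xi$ and the nonterminal part of $\dot y_r$ converges weakly to some $\dot y$. The argument following (C.3) shows that $\dot y\in\mathsf BH^\circ$. The projections $\Pi_h$ are symmetric and converge strongly, so $\Pi_\infty\dot\xi=0$.

Before the last slab, we have $\dot\xi_r=J_h(\dot\xi_r+g_r)+E_h$. There the matrices $J_h$ are symmetric and converge boundedly in measure. We may therefore pass to the weak limit and obtain

$$
\dot\xi=J_\infty(\dot\xi-\dot y)+E_\infty .
$$

Thus $(\dot\xi,\dot y)$ is the unique fixed point of the standard limit recursion in appendix C. Every subsequential limit is the same, so $\dot\rho_r\rightharpoonup\dot\varrho^\circ$ and $d_r\to d^\circ$. ∎

## References

1. J.-D. Benamou and G. Carlier, *Augmented Lagrangian methods for transport optimization, mean field games and degenerate elliptic equations*, J. Optim. Theory Appl., 167 (2015).
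2. J.-D. Benamou, G. Carlier, and M. Laborde, *An augmented Lagrangian approach to Wasserstein gradient flows and applications*, ESAIM Proc. Surveys, 54 (2016).
3. L. Bogensperger, A. Chambolle, and T. Pock, *Convergence of a piggyback-style method for the differentiation of solutions of standard saddle-point problems*, SIAM J. Math. Data Sci., 4 (2022).
4. J. Bolte, E. Pauwels, and S. Vaiter, *Automatic differentiation of nonsmooth iterative algorithms*, arXiv:2206.00457 (2022).
5. L. Briceño-Arias, D. Kalise, Z. Kobeissi, M. Laurière, Á. Mateos González, and F. J. Silva, *On the implementation of a primal-dual algorithm for second order time-dependent mean field games with local couplings*, ESAIM Proc. Surveys, 65 (2019).
6. L. Ding, W. Li, S. Osher, and W. Yin, *A mean field game inverse problem*, J. Sci. Comput., 92 (2022).
7. R. Grazzi, M. Pontil, and S. Salzo, *Nonsmooth implicit differentiation: Deterministic and stochastic convergence rates*, arXiv:2403.11687 (2024).
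8. B. He and X. Yuan, *Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective*, SIAM J. Imaging Sci., 5 (2012).
9. M. Jacobs, F. Léger, W. Li, and S. Osher, *Solving large-scale optimization problems with a convergence rate independent of grid size*, SIAM J. Numer. Anal., 57 (2019).
10. K. Liu and L. Pfeiffer, *A mesh-independent method for second-order potential mean field games*, arXiv:2310.20041 (2023).
11. S. Liu, Y. T. Chow, and S. Wu Fung, *Truncated differentiation through primal-dual solvers for inverse potential mean-field games*, arXiv:2608.00217 (2026).
12. S. Mehmood, F. Knoll, and P. Ochs, *Understanding the curse of unrolling*, arXiv:2602.19733 (2026).
13. S. Muñoz, *Classical and weak solutions to local first-order mean field games through elliptic regularity*, arXiv:2006.07367 (2020).
14. A. Natale and G. Todeschi, *Computation of optimal transport with finite volumes*, ESAIM Math. Model. Numer. Anal., 55 (2021).
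15. L. Nurbekyan, S. Liu, and Y. T. Chow, *Monotone inclusion methods for a class of second-order non-potential mean-field games*, arXiv:2403.20290 (2024).
16. R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976).
17. A. Shaban, C.-A. Cheng, N. Hatch, and B. Boots, *Truncated back-propagation for bilevel optimization*, in AISTATS, 2019.
18. S. Wu Fung, H. Heaton, Q. Li, D. McKenzie, S. Osher, and W. Yin, *JFB: Jacobian-free backpropagation for implicit networks*, in AAAI, 2022.
19. H. Yan, X. Yang, and J. Zhang, *A globally convergent flow for time-dependent mean field games and a solver-agnostic framework for inverse problems*, arXiv:2603.10336 (2026).
20. J. Yu, Q. Xiao, T. Chen, and R. Lai, *A bilevel optimization method for inverse mean-field games*, Inverse Problems, 40 (2024).
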